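\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }

\title{Which Joins Can Be Privately Synthesized?\\[4pt]
\large A Trichotomy for Self-Join-Free Queries and Rooted Graph Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the join queries for which a differentially private synthetic database can be produced in polynomial time. The query is a fixed self-join-free join with grouping and counting, over a domain of size $n$. The synthetic database must preserve every group count of the query and of its subqueries, measured as a fraction of the largest possible count. Privacy protects single tuples, with constant $\epsilon\ge1$ and negligible $\delta$.

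There are three cases, distinguished by a syntactic test. In the first, no private algorithm has nontrivial error. In the second, a sequence of linear programs attains error $O(\sqrt{\log n/n})$. In the third, exponential time attains that error, but the best error in polynomial time is $e^{-\Theta(\epsilon)}$ for large $\epsilon$, however large $n$ is. Randomized response is then optimal up to the constant in the exponent. This lower bound assumes an exponentially secure pseudorandom generator of constant locality; one-way functions and the non-uniform exponential time hypothesis give the weaker bound $(\log n)^{-O(\epsilon)}$. The same trichotomy holds for rooted patterns in graphs under edge privacy. Paths of length three between each pair of vertices can be preserved efficiently, while under these assumptions paths of length two cannot.
\end{abstract}

\section{Introduction}\label{sec:intro}

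Differential privacy (DP)~\cite{DMNS} is often used to publish a synthetic dataset, so that analysts can keep their existing tools. A common recipe takes noisy measurements of the secret data and then searches for a dataset that fits them. The wPINQ platform of Proserpio, Goldberg and McSherry~\cite{wpinq} brought this recipe to queries with joins. It measures joins privately by rescaling weights, and fits a synthetic input to the measurements by Markov chain Monte Carlo (MCMC). The measurement step comes with a proof. The fitting step has no guarantee on its running time, and it worked well for some queries and poorly for others.

In this paper we ask which joins admit \emph{any} efficient private synthesizer. We answer this for every self-join-free counting query and for every rooted graph pattern, in terms of worst-case additive error over the query and its subqueries. The algorithms are unconditional. The computational lower bounds rest on the assumptions stated in Section~\ref{sec:assume}.

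\subsection{Why joins are different}

For counting queries on one table, synthesis takes time polynomial in the number of queries and possible records: one solves a linear program for a histogram~\cite{barak}. The hardness theorem of Ullman and Vadhan~\cite{UV} uses a record space of superpolynomial size. A database with a fixed schema has only polynomially many possible tuples, which suggests that it should be easy to synthesize.

The difficulty is that a join is not linear in the database. Consider two queries on a graph with $n$ vertices. The first counts the paths of length two between each pair of vertices, and the second counts the paths of length three. We divide the counts by $n$ and $n^2$ so that they lie in $[0,1]$. Both queries can be \emph{measured} privately with error $O(\sqrt{\log n/n})$. For the second we can also efficiently construct a graph with that error. For the first, under our main assumption, every efficient private algorithm that outputs a graph has error above a constant depending on $\epsilon$. This is so even for an algorithm that inspects the secret graph throughout its search.

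\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Query & Case & Error in polynomial time\\ \hline
$R(u,v),\ S(v,y)$ & exposed & $1$ (in any running time)\\
$R(u,y),\ S(y,z),\ T(z,v)$ & nested & $O(\sqrt{\log n/n})$\\
$R(u,y,z),\ S(v,y,z')$ & nested & $O(\sqrt{\log n/n})$\\
$R(y),\ S(u,y),\ T(u,v,y)$ & nested & $O(\sqrt{\log n/n})$\\
$R(u,y),\ S(v,y)$ & neither & $e^{-\Theta(\epsilon)}$ (Assumption~\ref{as:prg})\\
$R(u,y,z),\ S(v,y,z)$ & neither & $e^{-\Theta(\epsilon)}$ (Assumption~\ref{as:prg})\\ \hline
\end{tabular}
\caption{Examples of the classification. Each query groups by $u,v$ and sums over the other variables.}\label{tab:ex}
\end{table}

\subsection{Our approach: linear programs and locks}

In Section~\ref{sec:model} we define the problem and state the classification, which Table~\ref{tab:ex} illustrates. Suppose that every atom contains a summed variable. The test for tractability is then that atoms with the same summed variables must have grouping variables that form a chain under inclusion.

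In Section~\ref{sec:easy} we give the algorithm. It replaces the secret relations by synthetic ones, a few at a time. With a suitable order of replacement, every step is a linear program whose coefficients can be measured privately. The secret relations are themselves a good solution of this program.

In Section~\ref{sec:hard} we prove the lower bound. A join can assemble many tuples into one wide row, but tuple privacy protects only single cells of that row. It does not protect the robustly encoded signatures on which the argument of~\cite{UV} relies. We therefore let each row openly display a signed puzzle, and store a solution in only $O((\log n)/\epsilon)$ nonzero cells. An accurate synthesizer has to output a solution to one of the puzzles. A private one must still do so, with noticeable probability, after that solution is erased.

In Section~\ref{sec:graphs} we treat graphs, where a pattern joins the edge relation with itself.

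\section{Join Queries and Private Synthesis}\label{sec:model}

\subsection{Queries and error}

A \emph{query} $Q$ consists of atoms $R_1,\dots,R_k$, each applied to a nonempty list of distinct variables. The relation symbols are distinct, so the query is \emph{self-join-free}. The variables are divided into \emph{grouping variables} $U$ and \emph{summed variables} $Y$. We write $U_a$ and $Y_a$ for those that occur in atom $a$. All variables range over $[n]=\{1,\dots,n\}$.

A database $D$ gives a value in $\{0,1\}$ to each possible tuple of each relation. We write $R_a(u,y)$ for the value of the tuple selected by an assignment $(u,y)$, ignoring variables that are not in the atom. For $S\subseteq[k]$ and $u\in[n]^U$, let
\[
Q_S(D,u)=\E_{y\in[n]^Y}\ \prod_{a\in S}R_a(u,y).
\]
This is the count in group $u$ of the join of the atoms in $S$, divided by its largest possible value. The distance between two databases is
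\[
\err(D,D')=\max_{S\subseteq[k]}\ \max_{u\in[n]^U}\ |Q_S(D,u)-Q_S(D',u)| .
\]

Including the subqueries makes the synthetic relations individually meaningful. Without them, one could match $R(u,y),S(v,y),T(u,v,z)$ by making $R$ and $S$ full and writing the desired answers into the densities of $T$.

\begin{definition}
A \emph{synthesizer} is a randomized algorithm $M$ that maps a database to a database with the same schema and domain. It is \emph{$(\epsilon,\delta)$-DP} if
\[
\Pr[M(D)\in E]\le e^{\epsilon}\Pr[M(D^*)\in E]+\delta
\]
for all events $E$ and all $D,D^*$ that differ in one tuple. It \emph{has error $\alpha$} if, for all large $n$ and every $D$, we have $\err(D,M(D))\le\alpha(n)$ with probability at least $2/3$.
\end{definition}

Throughout, $Q$ and $\epsilon$ are fixed, and $O(\cdot)$ may depend on both. Our algorithms have $\delta=0$. Our lower bounds allow any negligible $\delta$, meaning $\delta=n^{-\omega(1)}$. We use group privacy in the following form: if $D$ and $D^*$ differ in $\kappa$ tuples, then
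\begin{equation}\label{eq:group}
\Pr[M(D^*)\in E]\ \ge\ e^{-\epsilon\kappa}\Pr[M(D)\in E]-\kappa\delta .
\end{equation}

\begin{definition}
A query is \emph{exposed} if $Y_a=\emptyset$ for some atom $a$. It is \emph{nested} if $Y_a=Y_b$ implies $U_a\subseteq U_b$ or $U_b\subseteq U_a$.
\end{definition}

\subsection{Assumptions}\label{sec:assume}

We prove the lower bound under either of two assumptions. The first gives the sharp result.

\begin{assumption}\label{as:prg}
There are constants $\ell,c>0$ and polynomial-time computable maps $G_t:\{0,1\}^t\to\{0,1\}^{2t}$ in which each output bit depends on at most $\ell$ input bits. For all large $t$, no circuit of size $2^{ct}$ distinguishes the output of $G_t$ on a random seed from a random string with advantage above $2^{-ct}$.
\end{assumption}

Candidates come from Goldreich's expander-based function~\cite{goldreich}; Applebaum~\cite{applebaum} studies such generators and their consequences.

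\begin{assumption}\label{as:eth}
One-way functions secure against polynomial-size circuits exist. Moreover, there are constants $c,\Delta>0$ such that, for infinitely many $t$, no circuit of size $2^{ct}$ decides the satisfiability of 3-CNF formulas with $t$ variables and $\Delta t$ clauses.
\end{assumption}

The second sentence is the non-uniform exponential time hypothesis in its sparse form~\cite{IPZ}. Assumption~\ref{as:prg} also provides one-way functions, since $G_t$ is one.

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $Q$ be a self-join-free query with $k$ atoms, and let $\epsilon\ge1$ be a constant.
\begin{enumerate}
\item If $Q$ is exposed, no $(\epsilon,\delta)$-DP synthesizer with negligible $\delta$ has error less than $1$.
\item If $Q$ is nested and not exposed, a polynomial-time $(\epsilon,0)$-DP synthesizer has error $O(\sqrt{\log n/n})$.
\item Suppose that $Q$ is neither exposed nor nested.
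\begin{enumerate}
\item An exponential-time $(\epsilon,0)$-DP synthesizer has error $O(\sqrt{\log n/n})$.
\item Randomized response has error $ke^{-\epsilon}+O(\sqrt{\log n/n})$.
\item Under Assumption~\ref{as:prg}, no polynomial-time $(\epsilon,\delta)$-DP synthesizer with negligible $\delta$ has error $e^{-C\epsilon}$. Under Assumption~\ref{as:eth}, none has error $(\log n)^{-C\epsilon}$.
\end{enumerate}
\end{enumerate}
The constant $C$ depends only on the assumption, and not on $Q$, $\epsilon$ or the running time.
\end{theorem}

The upper bounds hold for every constant $\epsilon>0$. The lower bounds for $\epsilon=1$ apply to all smaller $\epsilon$.

Part 1 is a packing argument. If $Y_a=\emptyset$, the answers to $Q_{\{a\}}$ are the entries of $R_a$, so error less than $1$ means reproducing $R_a$ exactly. Let $D_i$ contain only the tuple $(i,\dots,i)$ of $R_a$. By (\ref{eq:group}), on the empty database the synthesizer outputs the relation $R_a$ of $D_i$ with probability at least $\frac23e^{-\epsilon}-\delta$. These $n$ events are disjoint, which is impossible for large $n$.

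Section~\ref{sec:easy} proves parts 2, 3(a) and 3(b). Section~\ref{sec:hard} proves part 3(c).

\section{Synthesizing Nested Joins}\label{sec:easy}

In this section $Q$ is not exposed.

\subsection{Measuring a join}\label{sec:measure}

Our only measurement is randomized response~\cite{warner}. With parameter $\epsilon'$, it flips the value of each possible tuple independently with probability $\pi=1/(1+e^{\epsilon'})$. This is $(\epsilon',0)$-DP. Subtracting $\pi$ from each reported value and dividing by $1-2\pi$ gives a \emph{noisy copy} $\widetilde R_1,\dots,\widetilde R_k$ of the database. Its entries are independent and have the true entries as their means. Each has absolute value at most $\Lambda=1/(1-2\pi)$, and its two possible values differ by $\Lambda$.

\begin{lemma}\label{lem:est}
Let $Z\subseteq Y$, and fix the values of all variables outside $Z$. Let $S$ be a set of atoms that each contain a variable of $Z$, and let $g:[n]^Z\to[0,1]$ be a fixed function. Then, for $\tau>0$,
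\[
\Pr\Big[\ \Big|\E_{z}\,g(z)\prod_{a\in S}\widetilde R_a-\E_{z}\,g(z)\prod_{a\in S}R_a\Big|>\tau\Big]\ \le\ 2\exp\Big(-\frac{2n\tau^2}{k\Lambda^{2k}}\Big).
\]
\end{lemma}

\begin{proof}
The factors come from distinct relations, so they are independent and the estimate is unbiased. Suppose atom $a$ has $s\ge1$ variables in $Z$. The estimate depends on $n^s$ entries of $\widetilde R_a$, and changing one of them moves it by at most $\Lambda^k/n^s$. The squares of these bounds, over all entries of all atoms, sum to at most $k\Lambda^{2k}/n$. McDiarmid's inequality~\cite{mcdiarmid} gives the claim.
\end{proof}

From now on $\tau$ is a sufficiently large constant times $\sqrt{\log n/n}$. We will make polynomially many estimates, so with probability at least $2/3$ all of them are within $\tau$ of their means.

Taking $Z=Y$ and $g=1$ gives estimates $\hat q_S(u)$ within $\tau$ of every $Q_S(D,u)$. Exhaustive search finds a database whose answers are closest to $\hat q$ in the maximum norm. Its error is at most $2\tau$, which proves part 3(a).

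For part 3(b), output the flipped database, with $\epsilon'=\epsilon$. For each $a$ and $u$, Hoeffding's inequality bounds the fraction of assignments $y$ for which $R_a(u,y)$ was flipped by $e^{-\epsilon}+\tau$. A product changes only if one of its factors does, so the error is at most $k(e^{-\epsilon}+\tau)$.

\subsection{Replacing one class at a time}

Let $B_1,\dots,B_J$ be the distinct sets among $Y_1,\dots,Y_k$, in order of non-decreasing size. \emph{Class $j$} is the set of atoms $I_j=\{a:Y_a=B_j\}$. We take $J+1$ independent noisy copies, numbered $0,\dots,J$, each with parameter $\epsilon/(J+1)$. Everything else is post-processing, so the algorithm is $(\epsilon,0)$-DP. Copy $0$ supplies the targets $\hat q_S(u)$.

Stage $j$ chooses synthetic relations $R'_a$ for the atoms of class $j$. For the analysis, let $D_j$ consist of the synthetic relations of classes $1,\dots,j$ and the secret relations of the other classes. Then $D_0=D$, and $D_J$ is the output.

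For $w\in[n]^{B_j}$, let $c_S(u,w)\in[0,1]$ be the average, over the variables in $Y\setminus B_j$, of the product of the atoms in $S\setminus I_j$, evaluated in $D_{j-1}$. The atoms of class $j$ do not involve the averaged variables. Therefore
\begin{equation}\label{eq:linear}
\begin{aligned}
Q_S(D_{j-1},u)&=\E_w\ c_S(u,w)\prod_{a\in S\cap I_j}R_a(u,w),\\
Q_S(D_{j},u)&=\E_w\ c_S(u,w)\prod_{a\in S\cap I_j}R'_a(u,w).
\end{aligned}
\end{equation}

The coefficients $c_S(u,w)$ depend on secret relations, but our ordering lets us measure each of them. For $i>j$, the set $B_i$ differs from $B_j$ and is at least as large. So every secret atom in the coefficient has a variable outside $B_j$.

Condition on the earlier stages, and apply Lemma~\ref{lem:est} to copy $j$. Take $Z=Y\setminus B_j$, and let $g$ be the product of the synthetic atoms in $S$ from earlier classes. After clipping to $[0,1]$, we obtain estimates with
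\begin{equation}\label{eq:coef}
|\hat c_S(u,w)-c_S(u,w)|\le\tau\qquad\text{for all }S,u,w.
\end{equation}

\myparab{Example.} For $R(u,y),S(y,z),T(z,v)$, the classes have summed variables $\{y\}$, $\{z\}$ and $\{y,z\}$. We first choose $R'$. For the full query its coefficients are $\E_z S(y,z)T(z,v)$, which we can estimate for every $y$ and $v$. We then choose $T'$, and finally $S'$. Starting with $S'$ would require the coefficients $R(u,y)T(z,v)$, which reveal single tuples.

\subsection{Fitting a class}

We now use the hypothesis that $Q$ is nested. Renumber the atoms of class $j$ as $1,\dots,r$ so that $U_1\subseteq\dots\subseteq U_r$. Write $u_i$ for the restriction of $u$ to $U_i$.

\myparab{The linear program.} For each $i\le r$, each $u_i$ and $w$, and each string $b_1\dots b_i$ of bits, introduce a variable $\mu_i(u_i,w;b_1\dots b_i)\ge0$. It represents the probability that the first $i$ atoms take these values at $(u,w)$. With $\mu_0=1$, we require
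\[
\sum_{b_i\in\{0,1\}}\mu_i(u_i,w;b_1\dots b_i)=\mu_{i-1}(u_{i-1},w;b_1\dots b_{i-1}).
\]
Let $p_S(u,w)$ be the sum of $\mu_r(u_r,w;b)$ over the strings $b$ with $b_a=1$ for all $a\in S\cap I_j$. We minimize
\begin{equation}\label{eq:lp}
\max_{S,u}\ \Big|\E_w\ \hat c_S(u,w)\,p_S(u,w)-\hat q_S(u)\Big| .
\end{equation}
This is a linear program of polynomial size. The secret relations give a feasible point, in which each $\mu_i$ is the indicator of the true values. By (\ref{eq:linear}) and (\ref{eq:coef}), its objective value is at most $\err(D,D_{j-1})+2\tau$. The optimum is no larger.

\myparab{Rounding.} Treat each $w$ independently. For $i=1,\dots,r$ and each $u_i$, the values $b_1,\dots,b_{i-1}$ of the earlier atoms have already been drawn, because $u_i$ determines $u_1,\dots,u_{i-1}$. Set $R'_i(u_i,w)=b_i$ with probability
\[
\mu_i(u_i,w;b_1\dots b_i)\,/\,\mu_{i-1}(u_{i-1},w;b_1\dots b_{i-1}).
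\]
By induction on $i$, the first $i$ values at $(u,w)$ have law $\mu_i(u_i,w;\cdot)$. In particular, we never divide by zero, and $\prod_{a\in S\cap I_j}R'_a(u,w)$ has mean $p_S(u,w)$.

There are at least $n$ values of $w$. By Hoeffding's inequality, replacing $p_S$ by this product changes each average in (\ref{eq:lp}) by at most $\tau$. Replacing $\hat c_S$ by $c_S$, and $\hat q_S(u)$ by $Q_S(D,u)$, costs another $\tau$ each. By (\ref{eq:linear}),
\[
\err(D,D_j)\le\err(D,D_{j-1})+5\tau .
\]
The output therefore has error at most $5J\tau$. This proves part 2 of Theorem~\ref{thm:main}.

\medskip
The exponent $1/2$ cannot be improved for all nested queries. For $R(u,y),S(y)$, the rows of $R$ can pose $n$ Hadamard subset queries about $S$. Answers with error $o(n^{-1/2})$ would reconstruct almost all of $S$~\cite{DY}.

\section{The Cost of Non-Nested Joins}\label{sec:hard}

We first prove a lower bound for a single wide table, and then embed such a table in any query that is not nested.

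A \emph{table} is a binary matrix $X$ with at least one row. Its \emph{marginals} are the numbers $\E_r X_{ri}X_{rj}$, where $r$ is a random row and $i,j$ are columns, possibly equal. A table synthesizer outputs a table with the same columns and any number of rows. Its error is the largest error in a marginal, again with probability at least $2/3$. It is \emph{cell-private} if it is DP with respect to changing one entry of $X$.

\subsection{Locks and keys}

A \emph{design} has $m$ positions, an alphabet $[q]$ with $q\ge2$, and a nonempty list of \emph{tests}. Each test names two positions and forbids some pairs of symbols there. A \emph{lock} $P\in\{0,1\}^{m\times q}$ specifies which symbols are allowed at each position.

A string $z\in[q]^m$ is an \emph{$\eta$-key} for $P$ if it fails at most an $\eta$ fraction of the tests, and has disallowed symbols in at most an $\eta$ fraction of the positions. A \emph{key} is a $0$-key. All locks of a design share the same tests.

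\begin{definition}
A sequence of designs indexed by $t$ is \emph{hard with gap $\eta=\eta(t)\le1$} if there are constants $c,c_1>0$ such that:
\begin{enumerate}
\item $m\le c_1t$, and both $q$ and the number of tests are bounded by a polynomial in $t$;
\item for infinitely many $t$, no circuit of size $2^{ct}$ maps every lock that has a key to an $\eta$-key for it.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:locks}
Assumption~\ref{as:prg} gives hard designs with constant $q$ and constant $\eta>0$. Assumption~\ref{as:eth} gives hard designs with $q=8t^3$ and $\eta=t^{-3}$.
\end{lemma}

The proof is in Appendix~\ref{apx:locks}.

\subsection{Encoding a lock as a row}\label{sec:rows}

As in~\cite{UV}, we use signatures and probabilistically checkable proofs to prevent the synthesizer from inventing rows. We need three standard tools.

\myparab{Signatures~\cite{rompel}.} One-way functions give a polynomial-time signature scheme for messages of at most $\lambda$ bits, with security parameter $\lambda$, perfect correctness and deterministic verification. Consider any circuit of size polynomial in $\lambda$ that receives the verification key and signatures on messages of its choice. It outputs a valid signature on a new message only with negligible probability.

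\myparab{Codes~\cite{spielman}.} There are a constant $0<\theta\le1$ and a binary code $\mathrm{Enc}$, with polynomial-time encoding, that can be decoded in polynomial time from a $\theta$ fraction of errors.

\myparab{Assignment testers~\cite{dinur,bghsv}.} There are a finite alphabet $\Sigma$, a constant $0<\nu\le1$, and a polynomial-time algorithm with the following behavior. Given a Boolean circuit $\Phi$, it outputs a list of two-variable constraints on the input bits $x$ of $\Phi$ and on auxiliary variables with values in $\Sigma$.
\begin{itemize}
\item If $\Phi(x)=1$, auxiliary values that satisfy all constraints can be computed from $x$ in polynomial time.
\item If $x$ has relative Hamming distance $\zeta$ from the accepted inputs, every choice of auxiliary values violates at least a $\nu\zeta$ fraction of the constraints.
\end{itemize}

\myparab{The row.} Fix a design, a verification key, and a block length $b\ge1$. For a lock $P$ with signature $\sigma$, let $L$ be the length of $\mathrm{Enc}(P,\sigma)$. Let $x(P,\sigma)$ consist of $mq$ copies of $\mathrm{Enc}(P,\sigma)$ followed by $L$ copies of $P$. The two halves have equal length. Let $\Phi$ accept exactly the strings $x(P,\sigma)$ for which $\sigma$ is a valid signature on $P$, and apply the assignment tester to $\Phi$.

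The \emph{honest row} for $(P,\sigma)$ and a key $z$ has two kinds of \emph{fields}.
\begin{itemize}
\item There is one \emph{public field} for each bit of $x(P,\sigma)$ and each auxiliary variable of the tester. These hold a satisfying assignment and do not depend on $z$.
\item There are $\kappa=\lceil m/b\rceil$ \emph{key fields}. Each holds a block of at most $b$ symbols of $z$.
\end{itemize}
A field has one column for each of its possible values, and the honest row has a $1$ in the column of its value and $0$ in the others. No field has more than $F=\max(|\Sigma|,q^b)$ columns.

We \emph{read} an arbitrary row by giving each field the first value whose column holds a $1$, or a default value if there is none. This produces strings $x'$ and $z'$ and auxiliary values.

\begin{lemma}\label{lem:decode}
Let $X$ be a table of honest rows. Suppose that every marginal of $X'$ is within
\begin{equation}\label{eq:alpha}
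\alpha=\frac{\nu\theta\eta}{18\,q^2F^2}
\end{equation}
of that of $X$. Then some row of $X'$ reads as $(x',z')$ with the following properties. One of the codeword blocks of $x'$ decodes to a validly signed lock $(P^*,\sigma^*)$, and $z'$ is an $\eta$-key for $P^*$.
\end{lemma}

The proof is in Appendix~\ref{apx:decode}. The point of the encoding is that erasing the key from an honest row changes only $\kappa$ cells, however long the public part is. Increasing $b$ makes this erasure cheaper in privacy, at a cost in $\alpha$ that is exponential in $b$. We will take $b$ proportional to $\epsilon$, which accounts for the bound $e^{-C\epsilon}$.

\subsection{Opening locks with a synthesizer}

\begin{theorem}\label{thm:table}
Fix constants $\epsilon\ge1$ and $0<\gamma\le1$. Consider polynomial-time synthesizers for tables with $N$ rows and $\lfloor N^\gamma\rfloor$ columns that are $(\epsilon,\delta)$-cell-private, with $\delta=N^{-\omega(1)}$. Under Assumption~\ref{as:prg}, none has error $e^{-C_0\epsilon}$. Under Assumption~\ref{as:eth}, none has error $(\log N)^{-C_0\epsilon}$. The constant $C_0$ depends only on the assumption.
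\end{theorem}

\begin{proof}
Take the hard designs of Lemma~\ref{lem:locks}, with their constants $c,c_1$. Suppose that $M$ is such a synthesizer. Choose an integer $K\ge2$ so that $M$ has randomized circuits of size $N^K$. For all large $t$, we build a circuit of size $2^{ct}$ that finds an $\eta$-key for every lock that has a key. This contradicts hardness.

\myparab{Parameters.} Set
\[
N=\lfloor 2^{ct/(3K)}\rfloor,\qquad b=\lceil 48c_1\epsilon/c\rceil .
\]
For large $t$ we have $\delta\le N^{-K}$ and $ct\le6K\ln N$. Hence
\begin{equation}\label{eq:erase}
\epsilon\kappa\le \frac{ct}{48}+\epsilon\le\frac K4\ln N .
\end{equation}

The block length $b$ does not depend on $K$. When $q$ and $\eta$ are constant, the value $\alpha$ in (\ref{eq:alpha}) is at least $e^{-C_0\epsilon}$ for a suitable $C_0$. When $q=8t^3$ and $\eta=t^{-3}$, it is at least $(\log N)^{-C_0\epsilon}$, because $t\le(\log N)^2$ for large $t$. In both cases $M$ has error $\alpha$.

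The numbers $m,q,F$ and the number of tests are polylogarithmic in $N$. Take $\lambda=\lceil N^{\gamma'}\rceil$ for a small enough constant $\gamma'>0$. Then a row has at most $N^\gamma$ columns, and signing a lock and building its public fields takes a circuit of size at most $N$. We pad rows with zero columns to width $\lfloor N^\gamma\rfloor$.

\myparab{The synthesizer opens one of its input locks.} Fix a key for every lock that has one, and let $\mathcal L$ be any nonempty set of such locks. Draw $P_1,\dots,P_N$ independently and uniformly from $\mathcal L$. Generate signing and verification keys, sign the locks, and let $X$ be the table of the $N$ honest rows.

With probability at least $2/3$, the output $M(X)$ has a row as in Lemma~\ref{lem:decode}. The probability that any codeword block in any output row decodes to a validly signed lock outside $\{P_1,\dots,P_N\}$ is at most $1/6$, for large $t$. Otherwise we could fix the locks and their keys to preserve this probability. A circuit of size polynomial in $\lambda$ could then request their signatures, build $X$, run $M$ and output a forgery. This bound is uniform in $\mathcal L$.

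Let $E_i$ be the event that the key fields of some output row read as an $\eta$-key for $P_i$. We have shown that $\Pr[E_1\cup\dots\cup E_N]\ge1/2$. So $\Pr[E_i]\ge1/(2N)$ for some $i$.

\myparab{It does so without the key.} Let $X^*$ be $X$ with all key columns of row $i$ set to zero. The two tables differ in $\kappa$ cells. Apply (\ref{eq:group}) for each outcome of the locks and signatures, and average. By (\ref{eq:erase}), when $M$ is run on $X^*$,
\[
\Pr[E_i]\ \ge\ \frac{N^{-K/4}}{2N}-\kappa N^{-K}\ \ge\ p:=\tfrac14N^{-1-K/4}
\]
for large $t$. The last step uses $K\ge2$ and that $\kappa$ is polylogarithmic in $N$.

The table $X^*$ can be built without a key for $P_i$. By averaging, we can fix the other rows, the signature keys and all coins so that $E_i$ holds for at least a $p$ fraction of the choices $P_i\in\mathcal L$. We obtain a deterministic circuit. On input $P$, it signs $P$, builds $X^*$, runs $M$, and checks each of the at most $N^K$ output rows for an $\eta$-key. It has size at most $N^{K+2}$ and succeeds on a $p$ fraction of $\mathcal L$.

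\myparab{Opening every lock.} Start with the set of all locks that have keys, which has size at most $2^{mq}$. Construct a circuit as above, remove the locks on which it succeeds, and repeat with the remaining set. No lock remains after $\lceil mq/p\rceil$ rounds. Run all these circuits and return the first $\eta$-key found. The total size is at most
\[
N^{3+5K/4}\,(\log N)^{O(1)}\ \le\ N^{3K}\ \le\ 2^{ct}
\]
for large $t$, as required.
\end{proof}

\subsection{From tables to joins}

Suppose that $Q$ is neither exposed nor nested. Then two of its atoms, say $R$ and $T$, have the same set of $s\ge1$ summed variables and incomparable sets of grouping variables. Choose a grouping variable $u$ in $R$ but not $T$, and a grouping variable $v$ in $T$ but not $R$. Fix all other grouping variables to $1$. We write the two atoms as $R(i,y)$ and $T(j,y)$, where $i,j$ are the values of $u,v$ and $y\in[n]^s$.

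Let $X$ be a table with $N$ rows and $d=\lfloor N^{1/(2s)}\rfloor$ columns, and put $n=\lceil N^{1/s}\rceil$. Pad $X$ with zero rows so that its rows are indexed by $[n]^s$. This changes each marginal by at most $s/n$. Define a database by
\[
R(j,y)=T(j,y)=X_{yj}\qquad(j\le d),
\]
with no other tuples. Run a synthesizer for $Q$ on it, and output the table $X'_{yj}=R'(j,y)$. One cell corresponds to two tuples, so this procedure is $(2\epsilon,2e^{\epsilon}\delta)$-cell-private.

Suppose the synthetic database has error at most $\alpha$. The three averages $\E_yR'(j,y)$, $\E_yT'(j,y)$ and $\E_yR'(j,y)T'(j,y)$ are answers to subqueries, and all are within $\alpha$ of the same number. Since the entries are bits,
\[
\E_y|R'(j,y)-T'(j,y)|\le4\alpha .
\]
Also $\E_yR'(i,y)T'(j,y)$ is within $\alpha$ of the $(i,j)$ marginal of the padded table. So every marginal of $X'$ is within $5\alpha+s/n$ of that of $X$.

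Theorem~\ref{thm:table}, applied with $2\epsilon$, now proves part 3(c) of Theorem~\ref{thm:main}. The constant $C=3C_0+2$ works under either assumption, since $\log N\le s\log n$.

\section{Graph Patterns}\label{sec:graphs}

A \emph{pattern} is a fixed simple graph $H$ on $h$ vertices, with some vertices marked as \emph{roots}. Let $A$ be the adjacency matrix of a simple graph on $[n]$. For $S\subseteq E(H)$ and an assignment $u$ of graph vertices to the roots, define
\[
H_S(A,u)=\E_{x}\ \prod_{ab\in S}A(x_a,x_b).
\]
Here $x$ agrees with $u$ on the roots, and is uniform and independent on the other vertices of $H$. Examples include the normalized number of triangles at each vertex, and of paths (with vertices allowed to repeat) between each pair of vertices.

A graph synthesizer outputs a simple graph on $[n]$. Its error is the maximum over $S$ and $u$, as before, and neighboring inputs differ in one edge. Let $r(H)$ be the least distance in $H$ between two distinct roots, with $r(H)=\infty$ if no two roots are connected.

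\begin{theorem}\label{thm:graph}
Under edge privacy, the three parts of Theorem~\ref{thm:main} hold for patterns with $r(H)=1$, $r(H)\ge3$ and $r(H)=2$ respectively, with $k=|E(H)|$.
\end{theorem}

\subsection{Roots at distance one or two}

If two roots are adjacent, one subpattern reports the adjacency matrix. The packing argument of Section~\ref{sec:model} applies to graphs with a single edge.

Suppose $r(H)=2$. Give each edge of $H$ its own relation, equal to $A$. This is a self-join-free query that is not exposed, and one graph edge corresponds to $2k$ tuples. Lemma~\ref{lem:est}, with parameter $\epsilon/(2k)$, gives private estimates of all answers. The graph closest to these estimates has error at most $2\tau$, which is part 3(a). For part 3(b), flip each pair of vertices with probability $1/(1+e^\epsilon)$. With high probability every vertex is in at most $(e^{-\epsilon}+\tau)n$ flipped pairs, and every edge of $H$ has an endpoint that is not a root.

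For part 3(c), some subpattern is a path of length two between roots. Its answer at $(i,j)$ is the number of common neighbors of $i$ and $j$, divided by $n$. Given a table $X$ with $N$ rows and $d=\lfloor\sqrt N\rfloor$ columns, form the bipartite graph on $n=N+d$ vertices that joins row $y$ to column $j$ when $X_{yj}=1$. One cell is one edge, and the answers for column vertices are within $d/n$ of the marginals of $X$.

From a synthetic graph $A'$, form the table $X'_{yj}=A'(y,j)$, with one row for each of the $n$ vertices. Its marginals are exactly the synthetic answers. So error $\alpha$ for graphs gives error $\alpha+d/n$ for tables, and Theorem~\ref{thm:table} applies.

\subsection{Roots at distance at least three}

The algorithm of Section~\ref{sec:easy} does not apply directly, because a single synthetic relation must serve for every edge of $H$. We use two convex programs instead.

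Let $\mathcal W$ be the set of symmetric matrices with entries in $[0,1]$ and zero diagonal, and let $\|\cdot\|$ be the spectral norm. For $W\in\mathcal W$, define the norm
\[
\|V\|_W=\max\Big\{\ \|V\|,\ \ \max_{0\le j\le h}\ \max_{v,z_1,\dots,z_j\in[n]}\Big|\sum_{y}V(v,y)\prod_{i=1}^jW(y,z_i)\Big|\ \Big\}.
\]
Take two independent noisy copies $\widetilde A_1,\widetilde A_2$ of $A$, each with parameter $\epsilon/2$. They are symmetric, with one independent report for each pair of distinct vertices and zero diagonal. Then:
\begin{enumerate}
\item Find $W\in\mathcal W$ that minimizes $\|W-\widetilde A_1\|$, to within $1$.
\item Find $B\in\mathcal W$ that minimizes $\|B-\widetilde A_2\|_W$, to within $1$.
\item Output a graph $A'$ that contains each edge $vy$ independently with probability $B(v,y)$.
\end{enumerate}
The algorithm is $(\epsilon,0)$-DP. Both programs involve a spectral norm and polynomially many linear functions over a box, so they can be solved in polynomial time.

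\myparab{Analysis of the norms.} Let $V$ be symmetric, with independent, bounded, mean-zero entries on and above the diagonal. Then $\|V\|=O(\sqrt n)$ with probability $1-o(1)$~\cite[Section~4.4]{vershynin}. For fixed $W$, Hoeffding's inequality and a union bound then give $\|V\|_W=O(\sqrt{n\log n})$ with probability $1-o(1)$.

Apply the first bound to $\widetilde A_1-A$. Apply the second to $\widetilde A_2-A$, conditioned on $W$, and to $A'-B$, conditioned on $W$ and $B$. Since $A$ is feasible in both programs, the triangle inequality gives
\begin{equation}\label{eq:norms}
\|A-W\|,\quad \|A'-W\|,\quad \|A-A'\|_W\ =\ O(\sqrt{n\log n}).
\end{equation}

\myparab{Analysis of the counts.} Call an edge of $H$ \emph{inner} if neither endpoint is a root. Fix $S$ and $u$. We pass from $H_S(A,u)$ to $H_S(A',u)$ by changing the matrix on one edge at a time. First the inner edges change from $A$ to $W$. Next the other edges change from $A$ to $A'$. Last, the inner edges change from $W$ to $A'$.

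Suppose the matrix on an inner edge $ab$ changes by $V$. Fix all variables except $x_a$ and $x_b$. As $H$ is simple, the other factors multiply to $f(x_a)g(x_b)$ for some $f,g:[n]\to[0,1]$. The average changes by $|f^{T}Vg|/n^2\le\|V\|/n$.

Now suppose the matrix changes on an edge from a root to a vertex $a$. Because $r(H)\ge3$, vertex $a$ is not a root and has no other root neighbor. So all other edges at $a$ are inner, and currently carry $W$. Fix every variable except $x_a$. The change is then a number in $[0,1]$ times $1/n$ times one of the sums in the definition of $\|A-A'\|_W$.

There are at most $2k$ steps, and by (\ref{eq:norms}) each contributes $O(\sqrt{\log n/n})$. This completes the proof of Theorem~\ref{thm:graph}.

\section{Related Work}\label{sec:related}

\myparab{Hardness of synthetic data.} Dwork et al.~\cite{DNRRV} used signatures to show that private synthesis can be computationally hard. Ullman and Vadhan~\cite{UV} added probabilistically checkable proofs to obtain hardness for two-way marginals, and theirs is the closest work to Section~\ref{sec:hard}. The public fields of our rows follow their construction. Their privacy notion protects whole rows, so by group privacy their theorem reaches cell privacy only when $\epsilon$ is small in terms of the row length. Theorem~\ref{thm:table} holds for every constant $\epsilon$ and, under Assumption~\ref{as:prg}, determines the dependence on $\epsilon$ up to a constant in the exponent.

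Ghazi et al.~\cite{coreset} extend this line of work to private coresets. A recent preprint~\cite{witness} studies the hardness of private release through witness recovery. We have not compared its theorems with ours in detail, and we do not claim the general idea of recovering a witness from a private output. Our step from ``one of $N$ instances is solved'' to a circuit for all instances adapts the covering arguments of Ko~\cite{ko} and of Fortnow and Santhanam~\cite{FS}.

\myparab{Privacy for single attributes.} Ghazi, Kumar, Manurangsi and Steinke~\cite{granular} show that per-attribute privacy, which is our cell privacy, allows much better accuracy for marginals than per-person privacy. Theorem~\ref{thm:table} shows that, under our assumptions, it does not remove the computational obstacle to producing a synthetic table.

\myparab{Fitting data to measurements.} Fitting marginals by linear programming goes back to Barak et al.~\cite{barak}, and McKenna, Sheldon and Miklau~\cite{pgm} exploit graphical models for the same purpose. The rounding in Section~\ref{sec:easy} uses the classical fact that consistent marginals arranged along a tree extend to a joint distribution~\cite{vorobev}. Ghazi, Hu, Kumar and Manurangsi~\cite{multitable} release a synthetic version of the \emph{result} of a join, which avoids the nonlinearity that we study. Like wPINQ~\cite{wpinq}, we ask for the input relations.

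\myparab{Privacy and graphs.} Gupta, Roth and Ullman~\cite{GRU} preserve cuts by projecting a noisy adjacency matrix onto the set of weighted graphs. The first step of our graph algorithm is a spectral version of theirs. Its edge-by-edge analysis extends the counting lemma of Lov\'asz and Szegedy~\cite{LS} to rooted patterns. Later work gives better bounds for cuts~\cite{EKKL,cuts26}, and Peng and Xu~\cite{PX} preserve triangle-motif cuts. Those bounds adapt to the sparsity of the graph, which ours do not.

\section{Conclusions}

We have classified self-join-free queries and rooted graph patterns by the accuracy with which they and their subqueries can be privately synthesized. For nested queries that are not exposed, a few linear programs fit a database to noisy measurements with error $O(\sqrt{\log n/n})$. For queries that are neither nested nor exposed, Assumption~\ref{as:prg} implies that no polynomial-time method improves on randomized response by more than a constant in the exponent. This covers MCMC run for polynomially many steps, with any choice of private measurements, on a query as simple as common-neighbor counts.

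The classification concerns worst-case error relative to the largest possible count. It does not settle the finer accuracy that one would want on sparse data, where the data-dependent weights of wPINQ are most useful. It also leaves open general queries with self-joins, and the best constant in the exponent of $e^{-\Theta(\epsilon)}$.

\appendix

\section{Construction of Hard Designs}\label{apx:locks}

We prove Lemma~\ref{lem:locks}. In both cases the designs are hard with half the constant $c$ of the assumption. This leaves room for the polynomial-size circuits that translate between the problems.

\begin{proof}[Proof under Assumption~\ref{as:prg}]
We may suppose that each output of $G_t$ reads exactly $\ell$ inputs. The alphabet is $\{0,1\}^\ell$. There is one position for each seed bit and each output bit, so $m=3t$. The first bit of the symbol at a seed position is its value. The symbol at an output position lists the values of its $\ell$ inputs. For each output and each of its inputs, one test checks that the two positions agree on that input. There are $2t\ell$ tests.

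For $y\in\{0,1\}^{2t}$, the lock $P_y$ allows all symbols at seed positions. At output position $j$ it allows the symbols on which that output evaluates to $y_j$. If $y$ is in the image of $G_t$, then $P_y$ has a key.

Let $\eta=1/(30+20\ell)$. An $\eta$-key for $P_y$ contains a seed whose image differs from $y$ in at most $3t\eta+2t\ell\eta=t/10$ places. The number of strings this close to the image of $G_t$ is at most
\[
2^t\cdot2^{2tH_2(1/20)}\le2^{1.58t},
\]
where $H_2$ is binary entropy.

Suppose a circuit finds $\eta$-keys for all locks that have keys. Run it on $P_y$, and accept if its output is an $\eta$-key. This accepts every output of $G_t$, and accepts a random $y$ with probability at most $2^{-0.42t}$. By Assumption~\ref{as:prg}, the circuit has size above $2^{ct/2}$ for large $t$.
\end{proof}

\begin{proof}[Proof under Assumption~\ref{as:eth}]
There is one position for each of the $t$ variables and each of the $\Delta t$ clauses. A symbol consists of three variable indices and three bits, so $q=8t^3$. At a variable position, the first of the bits is its value. For each clause position and each variable $i$, one test checks that whenever the clause symbol names $i$, the corresponding bit equals the value of $i$.

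The lock of a formula allows all symbols at variable positions. At a clause position it allows the symbols that name the variables of that clause and give values that satisfy it. This lock has a key exactly when the formula is satisfiable.

For large $t$ there are fewer than $t^3$ positions and fewer than $t^3$ tests, so a $t^{-3}$-key is a key. Finding such keys and checking them therefore decides satisfiability.
\end{proof}

\section{Decoding a Synthetic Table}\label{apx:decode}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
All probabilities are over a uniformly random row of $X'$.

\myparab{Most fields are well formed.} For one field, let $s$ be the number of its columns that hold a $1$. Writing $X'_a$ for the entry in column $a$ of this field,
\[
(s-1)^2=1-\sum_aX'_a+\sum_{a\ne a'}X'_aX'_{a'} .
\]
The mean of this expression is a constant plus a signed sum of at most $F^2$ marginals. The corresponding mean for $X$ is zero. So $\Pr[s\ne1]\le F^2\alpha$.

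A \emph{rule} is a condition on the values of at most two fields that holds in every row of $X$. A row of $X'$ can break a rule in two ways. One of the fields may have $s\ne1$. Otherwise the row has $1$s in the columns of a forbidden value or pair of values. There are at most $F^2$ of these, and each has marginal zero in $X$. So a rule is broken with probability at most $3F^2\alpha$.

\myparab{Some row breaks few rules.} For a row that reads as $(x',z')$, define three fractions:
\begin{itemize}
\item $v_1$ is the fraction of violated constraints of the assignment tester;
\item $v_2$ is the fraction of tests of the design that $z'$ fails;
\item $v_3$ is the fraction of pairs $(i,r)\in[m]\times[L]$ for which the $r$th copy of the lock in $x'$ disallows $z'_i$ at position $i$.
\end{itemize}
Each tester constraint is a rule, and so is each test. The condition for a pair $(i,r)$ is a conjunction of $q$ rules, one for each symbol $a$: if $z'_i=a$, then entry $(i,a)$ of copy $r$ is $1$. Hence
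\[
\E[v_1+v_2+v_3]\le3(q+2)F^2\alpha\le\xi:=6qF^2\alpha=\frac{\nu\theta\eta}{3q}.
\]
Fix a row with $v_1+v_2+v_3\le\xi$.

\myparab{This row decodes.} By the soundness of the tester, $x'$ is within relative distance $\xi/\nu$ of some $x(P^*,\sigma^*)$ with a valid signature. Each half of $x'$ is therefore within $2\xi/\nu$ of the corresponding half. Since $2\xi/\nu\le\theta$, at least one codeword block in the first half decodes to $(P^*,\sigma^*)$.

In the second half, each pair $(i,r)$ accounts for $q$ bits. The fraction of pairs at which any of these bits differs from $P^*$ is at most $2q\xi/\nu$. So the fraction of positions at which $P^*$ disallows $z'_i$ is at most
\[
v_3+\frac{2q\xi}{\nu}\le\frac{3q\xi}{\nu}\le\eta .
\]
Finally $v_2\le\xi\le\eta$, so $z'$ is an $\eta$-key for $P^*$.
\end{proof}

\end{document}
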